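# UNIQUENESS RESULTS FOR MEANS OF TWO CLASSES OF NORMALIZED RANDOM MEASURES WITH INDEPENDENT INCREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regazzini, Lijoi and Prünster (2003) gave a formula for the distribution of the mean of a normalized random measure with independent increments. We ask when, in the homogeneous case and for a fixed Lévy density, that distribution determines the base measure. Let $m(s)$ be the expected sum of the $s$th powers of the random weights. Suppose that the Lévy density is completely monotone and regularly varying at zero with index $-1-\sigma$, $0\le\sigma<1$, and that $m$ is regularly varying at infinity. For each $q>\sigma$, uniqueness holds for all base measures with a finite moment of order $q$ if and only if $m$ has no zero in $\operatorname{Re}s>q$. For normalized generalized gamma processes, uniqueness holds whenever the mean exists. For the generalized Dirichlet process with integer parameter $\gamma\ge3$, it fails when the total mass is large.

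*AMS subject classifications.* Primary 60G57; secondary 62F15, 62E10.

*Key words and phrases.* Cauchy distribution, generalized gamma process, Markov–Krein correspondence, Mellin transform, normalized random measure, random mean.

## 1. Introduction

The main result of Regazzini, Lijoi and Prünster (2003), their Proposition 2, expresses the distribution function of the mean of a normalized random measure with independent increments (normalized RMI) through its Lévy intensity. In the homogeneous case, with the Lévy density fixed, it defines a map $\alpha\mapsto\mathbb F_\alpha$ from base measures to distributions of the mean. For two classes of Lévy densities, we determine when this result can be strengthened to a one-to-one correspondence. The question has two motivations:

1. Prior information often bears on a mean, and one wants to know whether the law of the mean singles out the prior.
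2. For the Dirichlet process the map is the Markov–Krein correspondence, and it is natural to ask how far that correspondence extends.

For the Dirichlet process with given total mass, uniqueness is Theorem 2 of Lijoi and Regazzini (2004). It rests on the identity of Cifarelli and Regazzini (1990). Similar closed-form identities hold for the normalized stable and Pitman–Yor processes [see James, Lijoi and Prünster (2008)], and Gaffi, Lijoi and Prünster (2025) reconstruct the base measure for these three processes. For arbitrary weights, the moment formulas reviewed in Section 4.7 of Pitman (2018) are triangular, which settles the case of bounded support. We know of no earlier uniqueness criterion for normalized RMIs without such an identity, when the base measure is not determined by its moments. Nor do we know of an earlier counterexample among normalized RMIs.

The criterion obtained here involves the zeros of a Mellin transform. Its closest relative is due to Jacobsen, Mikosch, Rosiński and Samorodnitsky (2009). They showed that zeros on a vertical line decide whether a regularly varying output of a linear filter must come from a regularly varying input, and they applied this to the identification of stable laws. Perturbing a tail by a complex power is the device they use. Our problem is nonlinear and asks for exact equality of distributions. A perturbation must therefore be corrected to all orders, and a uniqueness proof must also exclude differences that are smaller than every power.

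Section 2 fixes the setting. Section 3 states the criterion, under complete monotonicity and two regular variation conditions. Under the same conditions, Section 4 decides when a Cauchy mean forces a Cauchy base measure. Section 5 treats the generalized Dirichlet process, where uniqueness can fail, and the normalized generalized gamma process, where it always holds. The longer proofs are in the Appendix.

## 2. Preliminaries and basic definitions

Let $\rho\ge0$ satisfy $\int_0^\infty(1\wedge v)\rho(v)\,dv<\infty$ and $\int_0^\infty\rho(v)\,dv=\infty$, and put
$$\psi(\lambda)=\int_0^\infty(1-e^{-\lambda v})\rho(v)\,dv,\qquad\operatorname{Re}\lambda\ge0 .$$
Let $J_1\ge J_2\ge\cdots$ be the points of a Poisson process with intensity $\rho$. Set $T=\sum_jJ_j$ and $P_j=J_j/T$. Independently, let $X_1,X_2,\dots$ be i.i.d. with law $\alpha$ on $\mathbb R$. Then $\tilde\varphi=\sum_jP_j\delta_{X_j}$ is the *homogeneous normalized RMI* with Lévy density $\rho$ and base measure $\alpha$. The total mass parameter is absorbed in $\rho$, which is held fixed.

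By Proposition 1 of Regazzini, Lijoi and Prünster (2003), the mean
$$M=\int x\,\tilde\varphi(dx)=\sum_jP_jX_j$$
converges absolutely a.s. if and only if $\int\psi(|x|)\,\alpha(dx)<\infty$. Let $\mathscr A$ be the class of such $\alpha$. Their Proposition 2 gives the distribution function $\mathbb F_\alpha$ of $M$:
$$\frac{\mathbb F_\alpha(z)+\mathbb F_\alpha(z-0)}2=\frac12-\frac1\pi\lim_{\substack{\varepsilon\downarrow0\\R\uparrow\infty}}\int_\varepsilon^R\operatorname{Im}\exp\Big\{-\int\psi\big(-it(x-z)\big)\,\alpha(dx)\Big\}\frac{dt}t.\tag{1}$$
A mean $\int f\,d\tilde\varphi$ is covered by replacing $\alpha$ with $\alpha\circ f^{-1}$.

Write $\mathscr A_q$ for the class of probability measures with $\int|x|^q\alpha(dx)<\infty$, and define
$$m(s)=E\sum_jP_j^s .$$
For an integer $n\ge1$, $m(n)$ is the probability that $n$ observations from $\tilde\varphi$ all come from the same jump. We consider the following conditions.

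**(H1)** $\rho$ is completely monotone: $\rho(v)=\int_{(0,\infty)}e^{-vy}\,U(dy)$ for a measure $U$.

**(H2)** $\rho$ is regularly varying at $0$ with index $-1-\sigma$, where $0\le\sigma<1$.

**(H3)** $m$ is regularly varying at $+\infty$, with index $-\beta$, say.

Given (H1) and (H2), condition (H3) holds in each of the following cases, as verified at the end of the Appendix.

(a) $v\rho(v)\to\beta\in(0,\infty)$ as $v\downarrow0$, and $\int_1^\infty v^{\beta+\delta}\rho(v)\,dv<\infty$ for some $\delta>0$.

(b) $\sigma>0$, and $\rho$ is regularly varying at $+\infty$ with index $-1-\beta<-1$.

In particular, both examples of Regazzini, Lijoi and Prünster (2003), the generalized Dirichlet and the normalized stable processes, satisfy (H1)–(H3).

Under (H1)–(H3), $m$ is finite and holomorphic on $\operatorname{Re}s>\sigma$, and it has finitely many zeros in each half-plane $\operatorname{Re}s\ge b>\sigma$. See (A.2) and (A.5). Zeros of $m$ are always understood to lie in $\operatorname{Re}s>\sigma$. None of them is real. Moreover, for $q>\sigma$,
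$$\alpha\in\mathscr A_q\iff\alpha\in\mathscr A\ \text{ and }\ E|M|^q<\infty.\tag{2}$$
Indeed, $E(\sum_jP_j|X_j|)^q\le m(q\wedge1)E|X_1|^q$, by subadditivity or by Jensen's inequality. For the converse, condition on the weights and on $X_2,X_3,\dots$.

## 3. Uniqueness results for means of normalized RMI

We use an absolutely convergent companion of (1). Transforms of this kind are standard in the literature cited above, and no novelty is claimed for this one. Put
$$\Psi_\alpha(u,w)=\int\psi\big(u(w-ix)\big)\,\alpha(dx),\qquad u>0,\ \operatorname{Re}w>0 .$$

**PROPOSITION 1.** *Let $\alpha_0,\alpha_1\in\mathscr A$, with $E\log(1+|M|)<\infty$ under both. If $\mathbb F_{\alpha_0}=\mathbb F_{\alpha_1}$, then*
$$\int_0^\infty\big(e^{-\Psi_{\alpha_0}(u,w)}-e^{-\Psi_{\alpha_1}(u,w)}\big)\frac{du}u=0\tag{3}$$
*for $\operatorname{Re}w>0$. Conversely, if (3) holds for all real $w>0$, then $\mathbb F_{\alpha_0}=\mathbb F_{\alpha_1}$.*

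PROOF. Frullani's formula gives
$$\log(w-iM)-\log w=\int_0^\infty\big(e^{-uwT}-e^{-u(w-iM)T}\big)\frac{du}u,$$
and the integral of the modulus is at most $C_w\log(2+|M|)$. By Fubini's theorem and the exponential formula for Poisson processes,
$$E\log(w-iM)=\log w+\int_0^\infty\big(e^{-\psi(uw)}-e^{-\Psi_\alpha(u,w)}\big)\frac{du}u .$$
The left side is holomorphic in $w$, and its derivative $E(w-iM)^{-1}$ determines the law of $M$. □

The main result is the following.

**PROPOSITION 2.** *Assume* (H1)–(H3) *and let $q>\sigma$. The following conditions are equivalent:*

(i) *If $\alpha_0\in\mathscr A_q$, $\alpha_1\in\mathscr A$ and $\mathbb F_{\alpha_0}=\mathbb F_{\alpha_1}$, then $\alpha_0=\alpha_1$.*

(ii) *$m(s)\ne0$ for $\operatorname{Re}s>q$.*

*If* (ii) *fails, there is a continuum of measures in $\mathscr A_q$, with positive continuous densities, that all give the same distribution of the mean.*

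Let $q^*$ be the largest real part of a zero of $m$, with $q^*=\sigma$ if there are no zeros. Then $q^*$ is finite, and it is the exact moment threshold: for $q>\sigma$, formula (1) is one-to-one on $\mathscr A_q$ if and only if $q\ge q^*$. In particular, under (H1)–(H3), a base measure with moments of all orders is determined by $\mathbb F_\alpha$, even if it is not determined by those moments.

## 4. Means with a Cauchy distribution

If $\alpha$ is a Cauchy law, then $M$ has law $\alpha$, as one sees by conditioning on the weights. This is due to Yamato (1984) for the Dirichlet process; see Remark 4.2 of James, Lijoi and Prünster (2010) for general weights. The converse depends on $\rho$.

**PROPOSITION 3.** *Assume* (H1)–(H3). *There is a non-Cauchy $\alpha\in\mathscr A$ for which $M$ has a Cauchy distribution if and only if $m$ has a zero with $\operatorname{Re}s\ge1$.*

## 5. Two examples

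### 5.1. The generalized Dirichlet process

For a positive integer $\gamma$ and total mass $a>0$, the process in Section 5.1 of Regazzini, Lijoi and Prünster (2003) has
$$\rho(v)=\frac av\sum_{j=1}^\gamma e^{-jv}.\tag{4}$$
Here $\sigma=0$, and $\gamma=1$ gives the Dirichlet process. For large $a$, the function $m$ has zeros close to those of $\zeta_\gamma(s)=\sum_{j\le\gamma}j^{-s}$ in the right half-plane. Theorem 1.1 of Platt and Trudgian (2016), which completes work of Turán, Spira and Monach, states that $\zeta_\gamma$ has zeros with $\operatorname{Re}s>1$ exactly when $\gamma\ge19$ and $\gamma\notin\{20,21,28\}$.

**PROPOSITION 4.** *Let $\rho$ be given by* (4).

(i) *If $a\gamma\sum_{j\le\gamma}j^{-1}\le1$, then $\alpha\mapsto\mathbb F_\alpha$ is one-to-one on $\mathscr A_q$ for every $q>0$.*

(ii) *If $\gamma\ge3$, there is $q>0$ such that the map is not one-to-one on $\mathscr A_q$ for any sufficiently large $a$.*

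(iii) *If $\gamma\ge19$, $\gamma\notin\{20,21,28\}$ and $a$ is sufficiently large, the map is not one-to-one on $\mathscr A_1$, and some non-Cauchy base measure gives a Cauchy mean.*

No single moment condition works for all Lévy densities. The proof also shows that, for any $q>0$, uniqueness on $\mathscr A_q$ fails for $\rho(v)=av^{-1}(e^{-v}+2^{q+1}e^{-2v})$ when $a$ is large.

### 5.2. The normalized generalized gamma process

Let
$$\rho(v)=\frac{a\sigma}{\Gamma(1-\sigma)}\,v^{-1-\sigma}e^{-\tau v},\qquad a>0,\ \tau>0,\ 0<\sigma<1.\tag{5}$$
This family is widely used in Bayesian nonparametrics [see Lijoi, Mena and Prünster (2007)], and $\sigma=1/2$ gives the normalized inverse Gaussian process. Here $\mathscr A=\mathscr A_\sigma$. Proposition 2 does not apply, because $m$ decreases faster than any power. A saddle point argument takes the place of (H3) and gives a complete answer.

**PROPOSITION 5.** *For every Lévy density* (5), *the map $\alpha\mapsto\mathbb F_\alpha$ is one-to-one on the whole of $\mathscr A$.*

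## APPENDIX

The letters $C$ and $c$ denote positive constants that may change from line to line. We write
$$S=\{w\ne0:|\arg w|\le\pi/3\},\qquad S'=\{w\ne0:|\arg w|\le\pi/4\}.$$
For Potter's bounds and Karamata's theorem on Laplace transforms, see Sections 1.5 and 1.7 of Bingham, Goldie and Teugels (1987).

### Properties of $m$ under (H1)–(H3)

For $\operatorname{Re}s>\sigma$, put
$$\kappa_s(u)=u^s\int(u+y)^{-s-1}U(dy)=\frac{u^s}{\Gamma(s+1)}\int_0^\infty v^se^{-uv}\rho(v)\,dv .$$
Then $|\kappa_s|\le\kappa_{\operatorname{Re}s}$, $\kappa_b$ decreases in real $b$, and $\kappa_1(u)=u\psi'(u)$.

Let $p>\sigma$. On $(0,1]$, $\kappa_p$ is bounded and integrable against $du/u$, because $\int(1\wedge v^p)\rho(v)\,dv<\infty$. On $[1,\infty)$, (H2) and Karamata's theorem give $\kappa_p\le C\kappa_1$. Hence $\int_0^\infty\kappa_pe^{-\psi}du/u<\infty$. Since $\psi$ is concave, we also get
$$\kappa_p(u)\le C\Delta(u),\qquad\Delta(u):=1+\psi(u/2)-\psi(u/4).\tag{A.1}$$

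Use $T^{-s}=\Gamma(s)^{-1}\int_0^\infty u^{s-1}e^{-uT}du$, Mecke's formula and the substitution $r=y/u$ to obtain
$$\frac{m(s)}s=\int_0^\infty\kappa_s(u)e^{-\psi(u)}\frac{du}u=\int_0^\infty\frac{h(r)\,dr}{(1+r)^{s+1}},\qquad h(r):=\int e^{-\psi(y/r)}\frac{U(dy)}y.\tag{A.2}$$
The function $h$ is increasing. By (A.2) it is finite, and it is $O(r^b)$ at infinity for each $b>\sigma$. Also $h(0+)=0$. Since $\operatorname{Re}\psi(\lambda)\ge\psi(\operatorname{Re}\lambda)$, $h$ is holomorphic on $\operatorname{Re}r>0$, with $|h(r)|\le h(2|r|)$ on $S$.

Now $m(s)=\int(1+r)^{-s}dh(r)$, so (H3) is equivalent, by Karamata's theorem, to regular variation of $h$ at $0$ with index $\beta$. Vitali's theorem and Potter's bounds give
$$\lim_{\Lambda\to\infty}\frac{h(z/\Lambda)}{h(1/\Lambda)}=z^\beta,\qquad\frac{h(4x/\Lambda)}{h(1/\Lambda)}\le C(1+x)^{\beta+1}\quad(0<x\le\Lambda,\ \Lambda\ge1).\tag{A.3}$$
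The limit is locally uniform in the interior of $S$. Taking $x=\Lambda$ shows that $1/h(1/\Lambda)=O(\Lambda^{\beta+1})$.

Fix $b>0$. Let $\operatorname{Re}s\ge b$, $\operatorname{Im}s\ge0$, $\Lambda=|s|\ge1$ and $r=e^{-i\pi/4}x/\Lambda$ with $x>0$. Both $\log|1+r|$ and $-\arg(1+r)$ are at least $c(1\wedge|r|)$, so
$$|(1+r)^{-s}|\le C|1+r|^{-b}e^{-c(x\wedge\Lambda)}.\tag{A.4}$$
If $b>\sigma$, the growth bound on $h$ allows us to rotate the integral over $r$ in (A.2) to this ray. The part $x>\Lambda$ is $O(e^{-c\Lambda})$. To the rest, apply dominated convergence, using (A.3) and (A.4), along any sequence on which $\arg s$ converges. Together with complex conjugation, this gives
$$m(s)=\Gamma(\beta+1)\,(|s|/s)^\beta\,h(1/|s|)\,(1+o(1)),\qquad|s|\to\infty,\ \operatorname{Re}s\ge b.\tag{A.5}$$

### Two results on holomorphic functions

The first result shows that a solution of a perturbed Mellin convolution equation either decays faster than every power or reveals a zero of the symbol.

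**PROPOSITION A1.** *Let $0\le s_*<p$. Let $\mu$ be a measure on $(0,\infty)$ such that $\hat\mu(s)=\int(1+r)^{-s}\mu(dr)$ converges for $\operatorname{Re}s>s_*$. Suppose that $\log|\hat\mu(s)|=o(|\operatorname{Im}s|)$ as $|\operatorname{Im}s|\to\infty$, locally uniformly in $\operatorname{Re}s>s_*$.*

*Let $G$ be holomorphic on $\operatorname{Re}w>0$, with $|G(w)|\le C(1\wedge|w|^{-p})$ on $S$, and set $LG(w)=\int G(w(1+r))\,\mu(dr)$. Suppose that, for every $b>s_*$, as $w\to+\infty$,*
$$G(w)=O(w^{-b})\quad\text{implies}\quad LG(w)=O(w^{-b-p}).\tag{A.6}$$
*Then one of the following holds:*

(a) *$|w|^N|G(w)|$ is bounded on $S'$ for every $N\ge0$.*

(b) *The Mellin transform $G^*(s)=\int_0^\infty G(w)w^{s-1}dw$ continues meromorphically from $0<\operatorname{Re}s<p$ to a wider strip, where it has a pole at a zero of $\hat\mu$.*

PROOF. Suppose that $f$ is bounded and continuous on $S\cap\{|w|\ge1\}$, holomorphic inside, and $O(w^{-b})$ on the real axis. Then
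$$|f(w)|\le C|w|^{-b(1-3|\arg w|/\pi)}.\tag{A.7}$$
To see this, apply the Phragmén–Lindelöf principle to $f(e^z)\exp(bz+3ibz^2/(2\pi))$ on the half-strip $\operatorname{Re}z\ge0$, $0\le\operatorname{Im}z\le\pi/3$, and argue symmetrically below the axis.

Let $b^*\ge p$ be the supremum of the $b$ for which $G(w)=O(w^{-b})$ as $w\to+\infty$. If $b^*=\infty$, then (A.7) gives (a).

Suppose $b^*<\infty$. Fubini's theorem gives $(LG)^*=\hat\mu\,G^*$ for $s_*<\operatorname{Re}s<b^*$. On $S$ we have $|LG(w)|\le C_b|w|^{-b}$ for each $b\in(s_*,p]$. By (A.6), $LG(w)=O(w^{-b})$ as $w\to+\infty$ for each $b<b^*+p$. Hence $(LG)^*$ is holomorphic for $s_*<\operatorname{Re}s<b^*+p$. On each closed substrip, (A.7) allows us to rotate the ray of integration through a small angle $\pm\delta$, which yields $(LG)^*(s)=O(e^{-\delta|\operatorname{Im}s|})$.

Thus $(LG)^*/\hat\mu$ continues $G^*$ meromorphically and decays exponentially in closed substrips. If it had no pole, we could move the line in Mellin's inversion formula to $\operatorname{Re}s=b^*+p/2$. This would give $G(w)=O(w^{-b^*-p/2})$, contrary to the definition of $b^*$. □

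The second result finds points near which a rapidly decreasing function behaves like an exponential. It adapts the idea of Wiman–Valiron theory [see Hayman (1974)] to a sector.

**PROPOSITION A2.** *Fix $\theta\in(0,1/2)$. Let $D\not\equiv0$ be holomorphic on $\operatorname{Re}w>0$, with $|w|^N|D(w)|$ bounded on $S'$ for every $N\ge2$. Then there are points $w_N\in S'$ with $|w_N|\to\infty$ and $D(w_N)\neq0$, numbers $\Lambda_N\to\infty$, and numbers $\omega_N$ of modulus one with $\sup_N|\arg\omega_N|<\pi/2$, such that*
$$f_N(x):=D(w_N+|w_N|x/\Lambda_N)/D(w_N)$$
*satisfies, as $N\to\infty$,*
$$f_N(x)=e^{-\omega_Nx}(1+o(1))\quad\text{uniformly for complex }|x|\le\Lambda_N^\theta,\tag{A.8}$$
$$|f_N(x)|\le Ce^{-c\Lambda_N^\theta}(1+x/\Lambda_N)^{-2}\quad\text{for real }x\ge\Lambda_N^\theta.\tag{A.9}$$

PROOF. Choose $k>0$ with $\theta':=k/(2k+2)>\theta$. In the interior of $S'$, put
$$\chi(w)=\log|w|-V(\arg w),\qquad V(y)=\big((\pi/4)^2-y^2\big)^{-k}.$$
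For $N\ge3$, the function $|D|e^{N\chi}$ tends to zero at the sides of $S'$, at $0$ and at $\infty$. It therefore has a positive maximum at an interior point $w_N$. For any interior $w'$ with $D(w')\ne0$, we have $C|w_N|^{N-2}\ge|D(w')|e^{N\chi(w')}$. Since $\chi(w')$ can be arbitrarily large, $|w_N|\to\infty$.

Drop the index $N$ from the points, write $y=\arg w$ and $d=\pi/4-|y|$, and set
$$\Lambda=N|1+iV'(y)|,\qquad\omega=e^{-iy}\frac{1+iV'(y)}{|1+iV'(y)|}.$$
The function $\arg\omega=\arctan V'(y)-y$ extends continuously to $|y|\le\pi/4$. Its values lie in $(-\pi/2,\pi/2)$, since $V'(y)$ has the sign of $y$. This proves the assertion about $\omega_N$.

We have $\Lambda\asymp Nd^{-k-1}$, so $\Lambda d\ge c\Lambda^{2\theta'}$. Within distance $d|w|/4$ of $w$, the second derivatives of $\chi$ are $O(d^{-k-2}|w|^{-2})$. Taylor's formula gives
$$N\big[\chi(w+|w|x/\Lambda)-\chi(w)\big]=\operatorname{Re}(\omega x)+O\big(|x|^2/(\Lambda d)\big),\qquad|x|\le\Lambda d/4.$$
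By maximality, $-\log|f_N(x)|$ is at least the left side. Hence $e^{\omega x}f_N(x)$ is uniformly bounded on $|x|\le\Lambda^{\theta'}$ for large $N$. It equals $1$ at $0$, and Schwarz's lemma gives (A.8).

At $x=\Lambda^\theta$, the left side of the last display is at least $c\Lambda^\theta$. As real $x$ increases further, $|w+|w|x/\Lambda|$ increases and the term $V$ decreases. The further increase of the left side is therefore at least $2\log(1+x/\Lambda)-C$. This gives (A.9). □

### Proof of Proposition 2: (ii) implies (i)

By (2), $\alpha_1\in\mathscr A_q$, and (3) holds. Fix $p\in(\sigma,q\wedge1)$. For $0\le t\le1$, put $\alpha_t=(1-t)\alpha_0+t\alpha_1$ and
$$D_t(w)=\frac1w-\int\frac{\alpha_t(dx)}{w-ix}=\frac1w\int\frac{-ix}{w-ix}\,\alpha_t(dx).$$
It suffices to show that $D:=D_1-D_0$ vanishes identically.

*Step 1. An approximate linear equation.* On $S$ we have $|w-ix|\ge c(|w|+|x|)$, so $|wD_t(w)|\le C(1\wedge|w|^{-p})$. Since $\psi(\lambda)=\int[y^{-1}-(y+\lambda)^{-1}]U(dy)$,
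$$\Psi_{\alpha_t}(u,w)=\psi(uw)+\frac1u\int D_t(w+y/u)\,U(dy).\tag{A.10}$$
For $w\in S$, the last term has modulus at most $C|w|^{-p}\kappa_p(u|w|)\le C|w|^{-p}\Delta(u|w|)$, by (A.1). Also $\operatorname{Re}\psi(uw)\ge\psi(u|w|/2)$, and $e^{\varepsilon\Delta}-1\le\varepsilon e^\Delta$ for $0\le\varepsilon\le1$. So, for large $|w|$, the function $W(u,w)=\int_0^1e^{-\Psi_{\alpha_t}(u,w)}dt$ satisfies
$$|W(u,w)-e^{-\psi(uw)}|\le C|w|^{-p}e^{-\psi(u|w|/4)}.$$
The difference of exponentials in (3) equals $(\Psi_{\alpha_1}-\Psi_{\alpha_0})W$. Insert (A.10) and substitute $r=y/u$. The bounds above justify Fubini's theorem, and for $w\in S$ with $|w|$ large we get
$$\Big|\int_0^\infty D(w+r)h(r/w)\,dr\Big|\le C|w|^{-p}\int_0^\infty|D(w+r)|\,h(4r/|w|)\,dr.\tag{A.11}$$

*Step 2. Rapid decay.* Apply Proposition A1 with $G(w)=wD(w)$, $\mu(dr)=h(r)\,dr/(1+r)$ and $s_*=\sigma$. Here $\hat\mu(s)=m(s)/s$, and (A.5) gives the condition on $\log|\hat\mu|$. Condition (A.6) follows from (A.11) for real $w$, on replacing $r$ by $wr$. For $0<\operatorname{Re}s<p$,
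$$G^*(s)=\frac\pi{\sin\pi s}\int_{x\neq0}(-ix)^s\,(\alpha_1-\alpha_0)(dx).$$
The integral is holomorphic for $0<\operatorname{Re}s<q$ and continuous up to $\operatorname{Re}s=q$. So a continuation of $G^*$ has no nonreal pole with $\operatorname{Re}s\le q$. By (ii), every zero of $m$ is nonreal and has real part at most $q$. Alternative (b) is excluded, and (a) holds.

*Step 3. Rapid decay forces $D\equiv0$.* Otherwise apply Proposition A2 with $\theta=1/4$. Pass to a subsequence along which $y_N:=\arg w_N\to y$ and $\omega_N\to\omega$. With $w=w_N$ and $r=|w_N|x/\Lambda_N$, (A.11) becomes
$$\Big|\int_0^\infty f_N(x)\frac{h(e^{-iy_N}x/\Lambda_N)}{h(1/\Lambda_N)}\,dx\Big|\le C|w_N|^{-p}\int_0^\infty|f_N(x)|\frac{h(4x/\Lambda_N)}{h(1/\Lambda_N)}\,dx .$$
By (A.9), the range $x\ge\Lambda_N^\theta$ contributes to either integral at most
$$Ce^{-c\Lambda_N^\theta}\Lambda_N^{\beta+2}\int_0^\infty(1+r)^{-2}h(4r)\,dr\longrightarrow0 .$$
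On the remaining range, (A.3) and (A.8) permit dominated convergence. The right side tends to zero. The left side tends to $|e^{-i\beta y}\Gamma(\beta+1)\omega^{-\beta-1}|=\Gamma(\beta+1)$, a contradiction. □

### Proof of Proposition 2: the construction when (ii) fails

Let $s_0$ be a zero of $m$ with the largest real part, $b_0>q$. It exists by (A.5). Fix $p\in(\sigma,q\wedge1)$. For complex measures $\nu$ on $\{\operatorname{Re}s\ge p\}$, define
$$\|\nu\|_\lambda=\int e^{(3-\lambda)|\operatorname{Im}s|}\,|\nu|(ds),\qquad0\le\lambda\le1 .$$

*Step 1. Multilinear estimates.* For $\operatorname{Re}s_j\ge p$, put
$$K(s_1,\dots,s_k)=\frac1{k!}\int_0^\infty e^{-\psi(u)}\prod_{j=1}^k\kappa_{s_j}(u)\frac{du}u .$$
In particular $K(s)=m(s)/s$. Let $s=\sum_js_j$, $b=\operatorname{Re}s$ and $B=\beta+2$. Some $s_j$ has real part at least $b/k$, and $\kappa_p^{k-1}/k!\le C^ke^\Delta$ by (A.1). Hence
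$$|K(s_1,\dots,s_k)|\le C^k\int_0^\infty e^{-\psi(u/4)}\kappa_{b/k}(u)\frac{du}u=C^k\int_0^\infty\frac{h(4r)\,dr}{(1+r)^{b/k+1}} .$$
The ratio of the last integral to $K(b/k)$ is a continuous function of $b/k\in[p,\infty)$. By Karamata's theorem it tends to $4^\beta$ at infinity, so it is bounded. Potter's bounds give $K(b/k)\le Ck^BK(b)$. Therefore
$$|K(s_1,\dots,s_k)|\le C^kK(b).\tag{A.12}$$
If $b\ge b_0+p$, then $K(s)\neq0$, and (A.5) and compactness give $|K(s)|\ge cK(|s|)$. Using Potter's bounds again,
$$|K(s_1,\dots,s_k)|\le C^k\big(1+|\operatorname{Im}s|/b\big)^B|K(s)|,\qquad b\ge b_0+p.\tag{A.13}$$

Let $\mathcal N_k(\nu_1,\dots,\nu_k)$ be the image of $K(s_1,\dots,s_k)\,\nu_1(ds_1)\cdots\nu_k(ds_k)$ under summation. By (A.12), the series
$$\mathcal N(\nu)=\sum_{k\ge1}\mathcal N_k(\nu,\dots,\nu)$$
converges absolutely in total variation when $\|\nu\|_1$ is small.

*Step 2. From $\nu$ to a base measure.* For such $\nu$, put
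$$R_\nu(w)=\frac1w+\int w^{-s-1}\nu(ds),\qquad\operatorname{Re}w\ge1 .$$
Since $|w^{-s}|\le|w|^{-\operatorname{Re}s}e^{\pi|\operatorname{Im}s|/2}$, this function is continuous, is holomorphic inside, and satisfies $wR_\nu(w)\to1$ at infinity.

Suppose $\operatorname{Re}R_\nu(1+ix)\ge0$ for all real $x$, and set $\alpha_\nu(dx)=\pi^{-1}\operatorname{Re}R_\nu(1+ix)\,dx$. The bounded harmonic function $\operatorname{Re}R_\nu(1+w)$ is the Poisson integral of its boundary values. Multiplying by $w$ and letting $w\to+\infty$ shows that $\alpha_\nu$ is a probability measure. Moreover,
$$\int(w-ix)^{-1}\alpha_\nu(dx)=R_\nu(1+w),$$
because the two sides have the same real part and vanish at $+\infty$. For $w>0$ and $z=1+w$, it follows as in (A.10) that
$$\Psi_{\alpha_\nu}(u,w)=\psi(uz)-\int z^{-s}\kappa_s(uz)\,\nu(ds).$$
Expanding the exponential gives
$$\int_0^\infty\big(e^{-\Psi_{\alpha_\nu}(u,w)}-e^{-\psi(uz)}\big)\frac{du}u=\int z^{-s}\,\mathcal N(\nu)(ds).$$
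By Proposition 1, two such measures in $\mathscr A_q$ with the same $\mathcal N(\nu)$ give the same distribution of the mean.

*Step 3. Solving $\mathcal N(\nu+d)=\mathcal N(\nu)$.* We claim that there is $\eta>0$ with the following property. If $\|\nu\|_0\le\eta$ and $\varepsilon>0$ is small, this equation has a solution $d$ such that $\|d\|_1\le C\varepsilon$ and $d-\varepsilon\delta_{s_0}$ is carried by $\{\operatorname{Re}s\ge b_0+p\}$. The loss in (A.13) is absorbed by a scale of norms, as in Nagumo's approach to the Cauchy–Kovalevskaya theorem [see Walter (1985)].

Put $d_1=\varepsilon\delta_{s_0}$, so that $\mathcal N_1(d_1)=0$. Assign degree $1$ to $\nu$ and degree $j$ to $d_j$. For $n\ge2$, define $d_n$ recursively by
$$K(s)\,d_n(ds)=-\sum\mathcal N_k(\nu_1,\dots,\nu_k)(ds).\tag{A.14}$$
The sum runs over $k\ge2$ and over all $k$-tuples of the symbols $\nu,d_1,\dots,d_{n-1}$ that have total degree $n$ and contain at least one $d_j$. By induction, the right side is carried by $\{\operatorname{Re}s\ge b_0+(n-1)p\}$. There $K(s)\ne0$, and we take $d_n$ to be carried by the same set.

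Let $A(\nu)=\|\nu\|_0$ and $A(d_n)=\sup_{0<\lambda\le1}\lambda^{B(n-1)}\|d_n\|_\lambda$. In (A.14) we have $b=\operatorname{Re}s\ge np$, so
$$(1+|\operatorname{Im}s|/b)^B\le C\lambda^{-B}e^{\lambda|\operatorname{Im}s|/n}.$$
By (A.13), one term of (A.14) contributes to $\|d_n\|_\lambda$ at most
$$C^k\lambda^{-B}\prod_j\|\nu_j\|_{\lambda(1-1/n)}\le C^k\lambda^{-B}\big(\lambda(1-1/n)\big)^{-B(n-k)}\prod_jA(\nu_j)\le C_0^k\,\lambda^{-B(n-1)}\prod_jA(\nu_j).$$
Here we used $k\ge2$ and $(1-1/n)^{-(n-1)}\le e$. The constant $C_0$ does not depend on $n$, $k$, $\nu$ or $\varepsilon$. Thus $x_n=\sum_{j\le n}A(d_j)$ satisfies
$$x_{n+1}\le x_1+\sum_{k\ge2}C_0^k\big[(A(\nu)+x_n)^k-A(\nu)^k\big].$$
Choose $\eta$ so small that $\sum_{k\ge2}kC_0^k(3\eta)^{k-1}\le1/2$ and that the series in Steps 1 and 2 converge absolutely for norms up to $3\eta$. If $A(\nu)\le\eta$ and $x_1=\varepsilon e^{3|\operatorname{Im}s_0|}\le\eta$, induction gives $x_n\le2x_1$ for all $n$. So $d=\sum_nd_n$ converges, with $\|d\|_1\le2x_1$. Summing (A.14) over $n$ proves the claim.

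It follows that
$$|R_{\nu+d}(w)-R_\nu(w)|\le C\varepsilon|w|^{-1-b_0},\qquad\lim_{w\to+\infty}w^{s_0+1}\big(R_{\nu+d}(w)-R_\nu(w)\big)=\varepsilon.\tag{A.15}$$

*Step 4. Choice of $\nu$.* Take an integer $J$ with $2J+1>b_0$. For $L\ge2$, put $l_0=1$ and $l_j=jL$ for $1\le j\le J$. Let $g$ be the probability density proportional to $\prod_{j=0}^J(1+x^2/l_j^2)^{-1}$. Its normalizing constant is bounded in $L$, and partial fractions give
$$g(x)=\sum_{j=0}^J\frac{g_jl_j}{\pi(l_j^2+x^2)},\qquad\sum_jg_j=1,\qquad g_j=O(1/L)\quad(j\ge1).$$
On the line $\operatorname{Re}s=p$, define
$$\nu^\circ(ds)=-\sum_{j\ge1}g_j(l_j-1)^s\frac{ds}{2i\sin\pi s}.$$
Mellin inversion gives $R_{\nu^\circ}(w)=\sum_{j\ge0}g_j/(w+l_j-1)$, so $\operatorname{Re}R_{\nu^\circ}(1+ix)=\pi g(x)$. Since $3<\pi$, we have $\|\nu^\circ\|_0=O(L^{p-1})$. Fix $L$ so that $\|\nu^\circ\|_0\le\eta/2$.

Choose a noninteger $b_1\in(q,b_0)$. Let $\nu=\nu^\circ\pm t\delta_{b_1}$, with the sign for which $\pm\operatorname{Re}(1+ix)^{-1-b_1}$ is asymptotic to a positive multiple of $|x|^{-1-b_1}$. For small $t>0$ we have $\|\nu\|_0\le\eta$ and
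$$c(1+|x|)^{-1-b_1}\le\operatorname{Re}R_\nu(1+ix)\le C(1+|x|)^{-1-b_1}.$$
By (A.15), bounds of the same form hold for $\nu+d$ when $\varepsilon$ is small. The measures $\alpha_{\nu+d}$ therefore lie in $\mathscr A_q$ and have positive continuous densities. They are distinct for distinct $\varepsilon$, by (A.15). By Steps 2 and 3, they all give the distribution $\mathbb F_{\alpha_\nu}$. □

### Proof of Proposition 3

Suppose $m$ has no zero with $\operatorname{Re}s\ge1$. By (A.5), it has none with $\operatorname{Re}s>q$ for some $q\in(\sigma,1)$. Every Cauchy law belongs to $\mathscr A_q$ and is the law of its own mean. By Proposition 2, no other base measure gives that law.

Suppose now that $b_0\ge1$. Take any $q\in(\sigma,1)$ and use Steps 1–3 above with $\nu=0$. Then $\operatorname{Re}R_0(1+ix)=(1+x^2)^{-1}$, which corresponds to the standard Cauchy law. By (A.15), for small $\varepsilon$ the measure $\alpha_d$ is a different element of $\mathscr A_q$, and its mean is standard Cauchy. It cannot be another Cauchy law, since each Cauchy law reproduces itself. □

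### Proof of Proposition 4

More generally, let $\rho(v)=av^{-1}\sum_{j\le\gamma}c_je^{-jv}$ with $c_j>0$. Conditions (H1)–(H3) hold, by case (a) of Section 2, and (A.2) reads
$$m(s)=a\sum_jc_j\int_0^\infty\Big(\frac u{u+j}\Big)^s\prod_l(1+u/l)^{-ac_l}\frac{du}u .\tag{A.16}$$

For (i), take $c_j=1$ and substitute $u=jt$ with $t=1/(e^x-1)$. Then
$$m(s)=\int_0^\infty e^{-sx}f(x)\,dx,\qquad f(x)=a\sum_j(1+t)\prod_l(1+jt/l)^{-a}.$$
Since $j/(l+jt)\le\gamma/(l(1+t))$, logarithmic differentiation shows that each summand is nondecreasing in $t$ under the hypothesis of (i). So $f$ is nonincreasing, with limit $a\gamma$. Hence
$$sm(s)=a\gamma+\int_0^\infty(1-e^{-sx})\,(-df(x))$$
has positive real part for $\operatorname{Re}s>0$, and Proposition 2 applies.

Next put $u=t/a$ in (A.16). The product then decreases in $a$, and dominated convergence gives, as $a\to\infty$,
$$a^{s-1}m(s)\to\Gamma(s)\Big(\sum_jc_j/j\Big)^{-s}\sum_jc_jj^{-s},$$
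locally uniformly on $\operatorname{Re}s>0$. By Hurwitz's theorem, every neighborhood of a zero of $\sum_jc_jj^{-s}$ in this half-plane contains a zero of $m$ for all large $a$. Part (iii) now follows from Propositions 2 and 3 and the theorem of Platt and Trudgian. The remark after Proposition 4 follows because $1+2^{q+1-s}$ vanishes at $s=q+1+i\pi/\log2$.

For (ii), we need a zero of $\zeta_\gamma$ with positive real part. We use Bohr's classical method. Suppose there is none. Let $\ell\ge3$ be the largest prime not exceeding $\gamma$. By Bertrand's postulate, $\ell$ divides no other $j\le\gamma$. Put $Y(s)=\zeta_\gamma(s)-\ell^{-s}$.

By Kronecker's theorem, $Y(s)+z\ell^{-s}$ is a locally uniform limit of vertical translates of $\zeta_\gamma$ whenever $|z|=1$. By Hurwitz's theorem it has no zero in $\operatorname{Re}s>0$. So $|Y(s)|\ne\ell^{-\operatorname{Re}s}$ there. Since $Y\to1$ uniformly as $\operatorname{Re}s\to\infty$, we must have $|Y(s)|>\ell^{-\operatorname{Re}s}$.

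Thus $1/Y$ is bounded on the closed half-plane and has modulus at most $1$ on its boundary. By the Phragmén–Lindelöf principle, $|Y|\ge1$ throughout. But $Y(x+i\pi/\log2)=1-2^{-x}+O(3^{-x})$ as $x\to+\infty$, a contradiction. □

### Proof of Proposition 5

Rescaling the jumps, we may take $\tau=1$, so that $\psi(\lambda)=a((1+\lambda)^\sigma-1)$. Fix $\theta\in(\sigma/(1+\sigma),1/2)$. We need two more auxiliary results.

**PROPOSITION A3.** *Let $\Lambda\to\infty$. Let $|\omega|=1$ and $|\lambda|\asymp\Lambda^\sigma$, with $\arg\omega$ and $\arg\lambda$ in a fixed compact interval $I\subset(-\pi/2,\pi/2)$. Let $f$ be holomorphic, with $f(x)=e^{-\omega x}(1+o(1))$ uniformly, on $\{0<|x|\le\Lambda^\theta,\ |\arg x|<\pi\}$. Then*
$$\int_0^{\Lambda^\theta}x^{-\sigma-1}e^{-\lambda x^{-\sigma}}f(x)\,dx=Z(\lambda,\omega)(1+o(1)),$$
*where, with $x_0=(\sigma\lambda/\omega)^{1/(1+\sigma)}$,*
$$Z(\lambda,\omega)=x_0^{-\sigma}\Big(\frac{2\pi}{(1+\sigma)\omega x_0}\Big)^{1/2}e^{-(1+1/\sigma)\omega x_0}.$$
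*In particular, $\log|Z|=O(\Lambda^{\sigma/(1+\sigma)})=o(\Lambda^\theta)$.*

PROOF. We have $\lambda x_0^{-\sigma}=\omega x_0/\sigma$ and $\arg(\omega x_0)=(\sigma\arg\omega+\arg\lambda)/(1+\sigma)\in I$. So $\arg(\omega x)$ and $\arg(\lambda x^{-\sigma})$ stay in $I$ between the positive axis and the ray through $x_0$. Deform the path to that ray followed by an arc of radius $\Lambda^\theta$. The arc contributes $O(e^{-c\Lambda^\theta})$.

On the ray $x=x_0t$, the exponent is $-\omega x_0(t+t^{-\sigma}/\sigma)$. The function $t+t^{-\sigma}/\sigma$ has its unique minimum at $t=1$, with second derivative $1+\sigma$, and Laplace's method gives $Z$. Since $\operatorname{Re}(\omega x_0)\ge c|x_0|$, the integral of the modulus is $O(|Z|)$. Hence the error in $f$ contributes $o(|Z|)$. □

**PROPOSITION A4.** *Let $\mu(dr)=(1+1/r)^\sigma e^{-a(1+1/r)^\sigma}dr/r$. Then $\hat\mu$ has no zero in $\operatorname{Re}s>0$, and $\mu$ satisfies the hypotheses of Proposition* A1 *with $s_*=0$.*

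PROOF. Convergence for $\operatorname{Re}s>0$ is clear. For $\operatorname{Im}s\ge0$ and $\Lambda=|s|$, rotate the path to $r=e^{-i\pi/4}x/\Lambda$. Put $\omega=e^{-i\pi/4}s/\Lambda$ and $\lambda=a(e^{i\pi/4}\Lambda)^\sigma$. For $|x|\le\Lambda^\theta$,
$$(1+r)^{\sigma-s}=e^{-\omega x}(1+o(1)),\qquad\lambda x^{-\sigma}(1+r)^\sigma=\lambda x^{-\sigma}+o(1).$$
By (A.4), the range $x>\Lambda^\theta$ contributes $O(e^{-c\Lambda^\theta})$. Proposition A3 gives $\hat\mu(s)=(\lambda/a)Z(\lambda,\omega)(1+o(1))$, so $\log|\hat\mu(s)|=o(|s|)$, as required.

To exclude zeros we count sign changes, in the spirit of the theory of bell-shaped functions [cf. Kwaśnicki (2020)]. The substitution $z=1/(1+r)$ shows that $\hat\mu(s)$ is a positive multiple of
$$\int_0^1z^{s-1}(-F'(z))\,dz,\qquad F(z)=\exp\{-\psi(z/(1-z))\}.$$
Now
$$\psi(u)=\int_1^\infty\log(1+u/y)\,g(y)\,dy,\qquad g(y)=\frac{a\sigma\sin\pi\sigma}\pi(y-1)^{\sigma-1}.$$
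For an integer $N\ge2$, restrict $g(y)\,dy$ to the interval $(1,y_N)$ on which it has mass $N$. Let $\eta_N$ be the image of this measure under $t=1-1/y$. It is carried by $(0,t_N)$, with $t_N<1$. The corresponding approximation of $F$ is
$$F_N(z)=(1-z)^N\exp\Big\{-\int\log(1-tz)\,\eta_N(dt)\Big\}.$$
This function is holomorphic off $[1/t_N,\infty)$. The density of $\eta_N$ is in $L^{1+\delta}$ for some $\delta>0$, so its logarithmic potential is continuous, and $F_N$ is bounded. For $0<t<t_N$,
$$\operatorname{Im}F_N(1/t+i0)=(-1)^N|F_N(1/t+i0)|\sin\big(\pi\eta_N((t,t_N))\big),$$
which changes sign $N-1$ times. By Cauchy's formula, the $k$th Taylor coefficient of $F_N$, for $k\ge1$, equals
$$\frac1\pi\int_0^{t_N}t^{k-1}\operatorname{Im}F_N(1/t+i0)\,dt.$$
A moment sequence has no more sign changes than the function that generates it. This is Descartes' rule, or the variation diminishing property of the kernel $t^k$ [see Karlin (1968)]. So the coefficients in $-F_N'(z)=\sum_{k\ge0}e_kz^k$ change sign at most $N-1$ times.

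Choose a real polynomial $Q$ of degree at most $N-1$, with no integer zeros, such that $e_kQ(k)\ge0$ for all $k$. The series has radius of convergence greater than $1$, and $F_N'$ has a zero of order $N-1$ at $1$. Hence $\sum_ke_kk^j=0$ for $0\le j\le N-2$. Since $(Q(k)-Q(-s))/(s+k)$ is a polynomial in $k$ of degree at most $N-2$,
$$Q(-s)\int_0^1z^{s-1}(-F_N'(z))\,dz=\sum_{k\ge0}\frac{e_kQ(-s)}{s+k}=\sum_{k\ge0}\frac{e_kQ(k)}{s+k}.$$
The last sum has positive real part for $\operatorname{Re}s>0$, so the integral has no zero there.

The probability densities $-F_N'$ on $(0,1)$ converge pointwise to $-F'$ and are uniformly bounded near $0$. By Scheffé's theorem, their Mellin transforms converge locally uniformly on $\operatorname{Re}s>0$. Hurwitz's theorem completes the proof. □

We can now prove Proposition 5. For $\alpha\in\mathscr A=\mathscr A_\sigma$, Frullani's formula and the inequality $\psi(u+v)-\psi(u)\le av^\sigma$ give
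$$E\log\Big(1+\sum_jP_j|X_j|\Big)\le a\int|x|^\sigma\alpha(dx)\int_0^\infty u^{\sigma-1}e^{-\psi(u)}du<\infty .$$
So Proposition 1 applies. Suppose $\mathbb F_{\alpha_0}=\mathbb F_{\alpha_1}$, let $\alpha_t=(1-t)\alpha_0+t\alpha_1$, and put
$$B_t(w)=a\int(w-ix)^\sigma\alpha_t(dx),\qquad D=B_1-B_0 .$$
On $\operatorname{Re}w>0$ we have
$$|B_t(w)-aw^\sigma|\le C,\qquad\operatorname{Re}B_t(w)\ge c(\operatorname{Re}w)^\sigma,\qquad|B_t'(w)|\le C(\operatorname{Re}w)^{\sigma-1}.\tag{A.17}$$
In particular, $D$ is bounded. Since $\Psi_{\alpha_t}(u,w)=u^\sigma B_t(w+1/u)-a$, equation (3) becomes
$$\int_0^1\!\int_0^\infty D(w+r)\,r^{-\sigma-1}\exp\{-r^{-\sigma}B_t(w+r)\}\,dr\,dt=0.\tag{A.18}$$

For large real $w$, replace $r$ by $wr$. By (A.17), the exponent becomes $-a(1+1/r)^\sigma+O(w^{-\sigma}r^{-\sigma})$. Hence
$$\Big|\int\frac{D(w(1+r))}{(1+r)^\sigma}\,\mu(dr)\Big|\le Cw^{-\sigma}\int_0^\infty|D(w(1+r))|\,r^{-2\sigma-1}e^{-ar^{-\sigma}/2}\,dr .$$
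Put $G(w)=(1+w)^{-\sigma}D(w)$, and suppose $G(w)=O(w^{-b})$ for some $b>0$. Then the right side is $O(w^{-b})$, and $G(w)-w^{-\sigma}D(w)=O(w^{-b-1})$. It follows that $LG(w)=O(w^{-b-\sigma})$. Propositions A1 and A4, with $p=\sigma$, now show that $D$ decreases faster than every power on $S'$.

Suppose $D\not\equiv0$ and apply Proposition A2. In (A.18), take $w=w_N$ and $r=\varepsilon x$, where $\varepsilon=|w_N|/\Lambda_N$, and divide by $\varepsilon^{-\sigma}D(w_N)$. Put
$$\lambda_t=\varepsilon^{-\sigma}B_t(w_N)=a\Lambda_N^\sigma e^{i\sigma\arg w_N}(1+o(1)).$$
By (A.17), uniformly in $t$ and for $|x|\le\Lambda_N^\theta$ off the negative axis,
$$(\varepsilon x)^{-\sigma}B_t(w_N+\varepsilon x)=\lambda_tx^{-\sigma}+O\big((|x|/\Lambda_N)^{1-\sigma}\big).$$
By (A.9) and (A.17), the range $x>\Lambda_N^\theta$ contributes $O(e^{-c\Lambda_N^\theta})$. So (A.8) and Proposition A3 turn (A.18) into
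$$\int_0^1Z(\lambda_t,\omega_N)(1+o(1))\,dt=0,\tag{A.19}$$
with the error uniform in $t$.

Since $D$ is bounded, (A.8) at $x=-\Lambda_N^\theta$ gives $|D(w_N)|\le Ce^{-c\Lambda_N^\theta}$. Therefore $\lambda_t/\lambda_0=1+O(e^{-c\Lambda_N^\theta})$, and $Z(\lambda_t,\omega_N)/Z(\lambda_0,\omega_N)\to1$ uniformly in $t$. This contradicts (A.19).

Hence $B_0=B_1$. If $\phi_j$ is the characteristic function of $\alpha_j$, then
$$B_j'(w)=\frac{a\sigma}{\Gamma(1-\sigma)}\int_0^\infty e^{-wv}v^{-\sigma}\phi_j(v)\,dv,\qquad j=0,1 .$$
Uniqueness of Laplace transforms gives $\alpha_0=\alpha_1$. □

### Details for cases (a) and (b) of Section 2

Formula (A.2) uses only (H1) and (H2), so it suffices to show that $h$ is regularly varying at $0$.

In case (a), $u\psi'(u)\to\beta$, so $e^{-\psi}$ is regularly varying at infinity with index $-\beta$. Potter's bounds give
$$e^{\psi(1/r)-\psi(y/r)}\le C(y^{-\beta-\delta}+y^{-\beta/2}),\qquad r\le1,\ y>0 .$$
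Also $\int y^{-1-b}U(dy)=\Gamma(1+b)^{-1}\int v^b\rho(v)\,dv$ is finite for $0<b\le\beta+\delta$. Dominated convergence yields $h(r)\sim e^{-\psi(1/r)}\int y^{-1-\beta}U(dy)$.

In case (b), the function $H(y)=\int_{(0,y]}z^{-1}U(dz)$ has Laplace–Stieltjes transform $\int_v^\infty\rho(t)\,dt$. It is therefore regularly varying at $0$ with index $\beta$, and it is $O(y)$ at infinity. Consequently $H(ru)\le C(1+u)^{\beta+2}H(r)$ for $r\le1$ and $u>0$. Since $\sigma>0$, the density $\psi'e^{-\psi}$ has moments of all orders. By dominated convergence,
$$h(r)=\int_0^\infty H(ru)\psi'(u)e^{-\psi(u)}du\sim H(r)\int_0^\infty u^\beta\psi'(u)e^{-\psi(u)}du .$$
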